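# Finite-Dimensional Double Robustness for Random Objects: A Classification of the Outcome Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust estimation of a Euclidean mean requires one outcome regression per coordinate. We ask which geodesic spaces allow doubly robust estimation of a Fréchet mean with finitely many outcome regressions. In any metric space, the least number of continuous outcome summaries is the rank of the centered squared distance. With fewer summaries, every estimator has a worst-case error of first order in the propensity error, even if the outcome model is exact. Our main theorem lists all Hadamard spaces with extendable geodesics for which this rank is finite. They are obtained by finitely many products and one-point unions from intervals, cones over finite spherical buildings, and cones over the real, complex, quaternionic and octonionic projective spaces. No smoothness, polyhedral structure or symmetry is assumed. Finite trees and open books therefore admit doubly robust estimation with finite-dimensional outcome models, while phylogenetic tree space does not.

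## 1. Introduction

A doubly robust estimator combines a propensity model with an outcome model and stays consistent when one of them fails (Robins et al., 1994). Much of its appeal is that the outcome model is small. One fits a conditional mean, and the rest of the conditional distribution can be ignored.

Kurisu, Zhou, Otsu and Müller (2024) extended this method to outcomes in geodesic spaces with extendable geodesics. Their geodesic average treatment effect (GATE) joins the Fréchet means of the two potential outcomes, and their outcome model is the conditional Fréchet mean of Petersen and Müller (2019). Their identification argument assumes a law of iterated Fréchet means. They verify this law in linear examples, and on the sphere for rotationally symmetric distributions. It fails on a tripod (McCormack and Hoff, 2022). Bhattacharjee et al. (2025) assume an isometry with a convex subset of a Hilbert space. Other approaches use an infinite-dimensional outcome model, such as the conditional risk function discussed by Kurisu et al. or the distance profiles of Song and Zhang (2026).

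This leaves a basic question. If the conditional Fréchet mean may be replaced by any finite list of conditional summaries, in which spaces is double robustness possible?

We first reduce the question to geometry. The least number of summaries equals the rank of the centered squared distance, and the conditional Fréchet mean alone suffices only in convex subsets of inner product spaces. We then solve the geometric problem for extendable Hadamard spaces, the standard setting in which Fréchet means are unique. Theorem 4.1 gives the complete list. It contains branching spaces and spaces whose smooth part is curved.

The rank has been studied before. Balov (2008) showed that the squared distance has finite rank on Euclidean space and infinite rank on spheres. Kroshnin et al. (2025) related its signature to embeddings in pseudo-Euclidean spaces. Neither paper classifies spaces of finite rank. Our proof uses rigidity theorems of Lytchak (2005), Leeb (2000) and Shankar et al. (2005), and is related in spirit to the diameter rigidity of Ballmann and Brin (1999). The main work is to derive the hypotheses of these theorems from a bound on matrix rank. We show that finite rank forces an analytic conical chart at every point, and that the largest singularities of a connected link are preserved under taking antipodes.

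Section 2 introduces the rank and outcome summaries. Section 3 gives the estimator and the lower bound. Section 4 states the classification, and Section 5 discusses its limits. Proofs are in the appendices.

## 2. Outcome models for random objects

### 2.1. Preliminaries on geodesic spaces and their rank

A *Hadamard space* is a complete CAT(0) space. It is *extendable* if every geodesic segment lies in a geodesic line, which need not be unique. Products carry the metric $(d_1^2+d_2^2)^{1/2}$. A *one-point union* glues two spaces at one point of each. The *cone* over a metric space $\Sigma$, its *link*, has metric
$$d^2(su,tv)=s^2+t^2-2st\cos\min\{d_\Sigma(u,v),\pi\}.$$
We use Bridson and Haefliger (1999), cited as BH, for standard facts.

Let $(\mathcal M,d)$ be any metric space with base point $o$. On finitely supported signed measures of total mass zero, put
$$\langle\alpha,\beta\rangle=-\tfrac12\iint d^2\,d\alpha\,d\beta .$$
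Let $V$ be the quotient by the null space of this form, let $Q(v)=\langle v,v\rangle$, and let $\iota(y)$ be the class of $\delta_y-\delta_o$. The form on $V$ is nondegenerate but may be indefinite. The set $\iota(\mathcal M)$ spans $V$, and
$$d^2(y,z)=Q(\iota y-\iota z).\tag{2.1}$$

**Definition 2.1.** The *rank* of $\mathcal M$ is $r(\mathcal M)=\dim V$.

Equivalently, $r(\mathcal M)$ is the supremum of the ranks of the doubly centered matrices $(d^2(y_i,y_j))$. It cannot increase on passing to subsets or to limits of rescalings. It should not be confused with the dimension of a maximal flat.

The Fréchet function $F_P(\nu)=\int d^2(\nu,y)\,dP(y)$ of a finitely supported law satisfies
$$F_P(\nu)=Q(\iota\nu-\mathrm E_P\,\iota)+\text{const}.\tag{2.2}$$
Thus $F_P-F_{P'}$ is constant if and only if $\mathrm E_P\,\iota=\mathrm E_{P'}\iota$. When the rank is finite, (2.2) holds for all laws of bounded support.

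**Example 2.1 (Trees and open books).** A finite metric tree is an iterated one-point union of intervals. An open book is the product of a Euclidean space with finitely many rays joined at their origins.

**Example 2.2 (Building cones).** A finite spherical building is a finite complex covered by round spheres, called apartments, such that any two simplices lie in a common apartment; see BH, Chapter II.10, for the axioms. An example is the incidence graph of a finite projective plane with edges of length $\pi/3$. A *building cone* is the cone over a finite spherical building.

**Example 2.3 (Projective cones).** By a *projective space* we mean $\mathbb RP^m$, $\mathbb CP^m$ or $\mathbb HP^m$ with $m\ge2$, or $\mathbb OP^2$, with its standard metric scaled to diameter $\pi$. Its cone is the set of positive semidefinite Hermitian matrices of rank at most one, with
$$d^2(A,B)=2\operatorname{tr}\{(A-B)^2\}-\{\operatorname{tr}(A-B)\}^2.\tag{2.3}$$
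Over $\mathbb R$ and $\mathbb C$ this is the trace-norm distance, and the points represent vectors observed up to sign or phase.

**Example 2.4 (Orthant spaces).** For a finite graph, take the nonnegative vectors indexed by its vertices whose support is a clique, with the Euclidean path metric. This is a Hadamard space. The phylogenetic tree space of Billera et al. (2001) arises from the compatibility graph of clades.

### 2.2. Outcome summaries

We observe $n$ independent copies of $(Y,T,X)$, where $T\in\{0,1\}$ and $Y=Y(T)\in\mathcal M$. Let $p(x)=\mathrm P(T=1\mid X=x)$, and fix $\eta_0\in(0,1/3]$.

**Assumption 2.1.** The propensity score satisfies $\eta_0\le p\le1-\eta_0$, and $T$ is independent of $\{Y(0),Y(1)\}$ given $X$.

Estimating the GATE amounts to estimating its endpoints, the Fréchet means $\mathrm E_\oplus[Y(t)]$. To cover spaces where these are not unique, we also use the excess risk
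$$\mathcal E_t(\nu)=\mathrm E\,d^2(\nu,Y(t))-\inf_{\omega\in\mathcal M}\mathrm E\,d^2(\omega,Y(t)).$$

An *outcome summary* is a map $S$ defined on a class of laws that includes the finitely supported ones. It is *$k$-dimensional* if it takes values in $\mathbb R^k$ and, on each fixed finite support, is continuous in the probabilities. It need not be linear. Its outcome regression is
$$s_t(x)=S\{\operatorname{law}(Y(t)\mid X=x)\}.$$
The analyst supplies working models $e$ for $p$ and $\mu_t$ for $s_t$, with $\eta_0\le e\le1-\eta_0$. We treat them as fixed, as is appropriate after fitting on an independent sample.

**Definition 2.2.** A summary *supports double robustness* if, for each ball in $\mathcal M$, there are estimators $\hat\Theta_t$, based on the data and the working models, such that $\mathcal E_t(\hat\Theta_t)\to0$ in probability. The convergence must be uniform over all laws satisfying Assumption 2.1 with outcomes in that ball, and all working models with $e=p$ or $\mu_t=s_t$.

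As in Robins and Ritov (1997), uniformity is what makes the working models matter. Without it, one could ignore them and use universally consistent regression.

## 3. Doubly robust estimation of the GATE

### 3.1. An estimator for spaces of finite rank

Suppose that $r(\mathcal M)<\infty$ and that the outcomes lie in the closed ball $B(o,R)$. Take $S(P)=\mathrm E_P\,\iota$ and fix a Euclidean norm on $V$. After projection, we may assume that $\mu_t$ takes values in the closed convex hull of $\iota(B(o,R))$. Put
$$\hat m_t=\frac1n\sum_{i=1}^n\left[\mu_t(X_i)+\left\{\frac{tT_i}{e(X_i)}+\frac{(1-t)(1-T_i)}{1-e(X_i)}\right\}\{\iota Y_i-\mu_t(X_i)\}\right].$$
Let $\hat\Theta_t$ minimize $Q(\iota\nu-\hat m_t)$ over $B(o,2R)$ to within $1/n$.

**Theorem 3.1.** *Under Assumption 2.1, let $\varepsilon=\|e-p\|_{L^2}$ and $\delta=\|\mu_t-s_t\|_{L^2}$. Then*
$$\mathrm E\,\mathcal E_t(\hat\Theta_t)\le C(n^{-1/2}+\varepsilon\delta).$$
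*If $\mathcal M$ is a Hadamard space, then also*
$$\mathrm E\,d^2(\hat\Theta_t,\mathrm E_\oplus[Y(t)])\le C(n^{-1}+\varepsilon^2\delta^2).$$
*The constant depends only on $\mathcal M$, the ball, $\eta_0$ and the norm.*

### 3.2. A lower bound for smaller outcome models

**Theorem 3.2.** *Let $\mathcal M$ be any metric space. Suppose that two finitely supported laws satisfy $S(P_+)=S(P_-)$ and that $F_{P_+}-F_{P_-}$ is not constant. Then there are $c>0$ and a finite set of outcomes with the following property.*

*For each $\varepsilon\in(0,1/4]$ there is a working model $\mu_1$ such that, for every $n$ and every estimator $\hat\Theta_1$, some law with these outcomes satisfies Assumption 2.1, $s_1=\mu_1$, $\|p-1/2\|_\infty\le\varepsilon$, and*
$$\mathrm P\left\{\mathcal E_1(\hat\Theta_1)\ge c\varepsilon^2,\ \ d(\hat\Theta_1,\theta)\ge c\varepsilon\text{ for every Fréchet mean }\theta\text{ of }Y(1)\right\}\ge\tfrac13 .$$

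The outcome model here is exact, yet the propensity error enters at first order for every sample size.

**Corollary 3.1.** *A $k$-dimensional summary that supports double robustness exists if and only if $k\ge r(\mathcal M)$.*

**Corollary 3.2.** *Suppose that every finitely supported law has a unique Fréchet mean. If $S=\mathrm E_\oplus$ supports double robustness, or if $\mathrm E_\oplus[Y]=\mathrm E_\oplus[\mathrm E_\oplus[Y\mid X]]$ always holds, then $\mathcal M$ is isometric to a convex subset of an inner product space.*

The second hypothesis is Assumption 3.2(i) of Kurisu et al. (2024). Outside flat spaces, a different outcome model is therefore needed.

## 4. Classification of the outcome spaces

The following is our main result.

**Theorem 4.1.** *For an extendable Hadamard space $\Omega$, the following are equivalent.*

1. *Some finite-dimensional outcome summary supports double robustness on $\Omega$.*
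2. *The rank $r(\Omega)$ is finite.*
3. *$\Omega$ is obtained by finitely many products and one-point unions from closed intervals of $\mathbb R$, building cones and projective cones.*

Intervals may be unbounded. The space is not assumed to be locally compact or finite-dimensional; both properties follow. For every space on the list, Theorem 3.1 gives root-$n$ estimation of the GATE whenever $\varepsilon\delta=O(n^{-1/2})$.

**Corollary 4.1.** *If an extendable Hadamard space of finite rank is not Euclidean, then some of its geodesics branch.*

In particular, hyperbolic spaces and positive-definite matrices of order at least two with the affine-invariant metric have infinite rank. So does every nonempty open subset of these spaces, because their squared distances are analytic.

For orthant spaces the classification has a simple form, which needs no extendability.

**Proposition 4.1.** *An orthant space has finite rank if and only if its graph has no induced path on four vertices. If there is such a path, every neighborhood of the origin has infinite rank. This is the case for rooted phylogenetic trees with at least four leaves.*

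## 5. Discussion

Singularities do not by themselves prevent finite-dimensional adjustment for confounding. By Corollary 4.1, every non-Euclidean space on the list has them. What matters is how the pieces meet: open books allow such adjustment, and phylogenetic tree space does not.

The results of Section 3 hold in all metric spaces, but Theorem 4.1 uses nonpositive curvature and extendability. We do not know whether every geodesic space of finite rank is CAT(0). We also do not classify the spaces in which each ball has finite rank but the ranks are unbounded. That larger class contains the locally finite affine buildings. Finally, the lower bound allows arbitrary conditional laws, and smaller outcome models may suffice under restrictions such as symmetry.

## Appendix A. Verification for the examples

**Proof that 3 implies 2 in Theorem 4.1.** The rank is that of the kernel $\langle\iota y,\iota z\rangle$. An interval has rank at most one.

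In a building cone, write each point as $\sum t_iv_i$, where $v_i$ are the vertices of the building and the positive coefficients are supported on a simplex. Two points lie in the Euclidean cone over a common apartment. The kernel is therefore $\sum_{i,j}t_it_j'\cos d(v_i,v_j)$, and the rank is at most the number of vertices.

In a projective space, represented by projections of rank one, $\cos d(a,b)=2\operatorname{Re}\operatorname{tr}(ab)-1$. This gives (2.3), and hence finite rank.

Ranks add under products. In a one-point union based at the gluing point $o$, the kernel between different pieces is $-d(y,o)d(z,o)$. Its rank is thus at most the sum of the two ranks plus two. ∎

**Proof of Proposition 4.1.** A graph with at least two vertices and no induced four-vertex path is disconnected or has a disconnected complement (Seinsche, 1974). The orthant space is accordingly a one-point union or a product, and induction gives finite rank.

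An induced subgraph gives an isometrically embedded subspace, since setting the other coordinates to zero is a 1-Lipschitz retraction. A four-vertex path gives a sector of angle $3\pi/2$. On its unit arc, $d^2=2-2\cos\min\{|s-t|,\pi\}$. For $s\in(0,\pi/2)$, this function of $t$ fails to be twice differentiable exactly at $s+\pi$. These functions are linearly independent, and scaling gives infinite rank near the origin. In tree space, the clades $\{1,2\},\{1,2,3\},\{2,3\},\{2,3,4\}$ form an induced path. ∎

## Appendix B. Proofs for Section 3

**Proof of Theorem 3.1.** Take $t=1$, the other case being symmetric, and let $m=\mathrm E\,\iota Y(1)$. The summands of $\hat m_1$ are bounded, and
$$\mathrm E\hat m_1-m=\mathrm E[(p/e-1)(s_1-\mu_1)].$$
Hence $\mathrm E|\hat m_1-m|^2\le C(n^{-1}+\varepsilon^2\delta^2)$.

The coordinates of $\iota$ are affine combinations of squared distance functions, so $\iota$ is Lipschitz on $B(o,2R)$. Let $F$ be the Fréchet function of $Y(1)$. For $\theta\in B(o,2R)$, (2.2) and the definition of $\hat\Theta_1$ give
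$$F(\hat\Theta_1)-F(\theta)\le n^{-1}+2\langle\iota\hat\Theta_1-\iota\theta,\hat m_1-m\rangle\le n^{-1}+C\,d(\hat\Theta_1,\theta)\,|\hat m_1-m|.$$
Outside this ball $F>F(o)$, so the first claim follows. In a Hadamard space, with $\theta$ the mean, the left side is at least $d^2(\hat\Theta_1,\theta)$ (Sturm, 2003, Proposition 4.4). This gives the second claim. ∎

For the lower bound, put $D=(F_{P_+}-F_{P_-})/2$. For $|\tau|\le1$, $\lambda\ge0$ and $z\in\mathcal M$, let
$$H_{\tau,\lambda}=\tfrac12(F_{P_+}+F_{P_-})+\tau D+\lambda d^2(\cdot,z).$$
Fix $z_1,z_2$ with $|D(z_1)-D(z_2)|=4\Delta>0$. An $\eta$-minimizer is a point whose value is within $\eta$ of the infimum. The next proof discretizes the derivative formula for the Moreau–Yosida envelope (Ambrosio et al., 2008, Section 3.1).

**Lemma B.1.** *There are $c_0\in(0,1)$ and $\Lambda<\infty$ such that, for each $\varepsilon\in(0,1/4]$, some $z\in\{z_1,z_2\}$ and $\lambda\le\Lambda$ have the following property. Every $c_0\varepsilon^2$-minimizer of $H_{0,\lambda}$ is at distance more than $c_0\varepsilon$ from every $c_0\varepsilon^2$-minimizer of $H_{\varepsilon,\lambda}$.*

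**Proof.** Let $u_\tau(\lambda)=\inf H_{\tau,\lambda}$ and $g=u_\varepsilon-u_0$. As $g(0)$ does not depend on $z$, choose $z$ with $|\varepsilon D(z)-g(0)|\ge2\varepsilon\Delta$. The infima defining $u_\tau(\Lambda)$ can be restricted to a ball of radius $O(\Lambda^{-1/2})$ about $z$. Fix $\Lambda$, independently of $\varepsilon$, so that $|D-D(z)|\le\Delta$ there. Then $|g(\Lambda)-\varepsilon D(z)|\le\varepsilon\Delta$, and so $|g(\Lambda)-g(0)|\ge\varepsilon\Delta$.

All 1-minimizers of the functions $H_{\tau,\lambda}$ lie within a fixed distance $R$ of $z$. Put $\eta=c_0\varepsilon^2$, $J=\lceil\eta^{-1/2}\rceil$ and $h=\Lambda/J$. If the claim fails, then for $0\le j\le J$ there are $\eta$-minimizers $a_j$ of $H_{0,jh}$ and $b_j$ of $H_{\varepsilon,jh}$ with $d(a_j,b_j)\le c_0\varepsilon$. Using each $a_j$ as a competitor at the neighboring parameters gives
$$h\,d^2(a_{j+1},z)-\eta\le u_0((j+1)h)-u_0(jh)\le h\,d^2(a_j,z)+\eta .$$
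Thus $u_0(\Lambda)-u_0(0)$ is within $hR^2+J\eta$ of $h\sum_{j<J}d^2(a_j,z)$. The same holds for $u_\varepsilon$ and $b_j$. Therefore
$$\varepsilon\Delta\le2hR^2+2J\eta+2\Lambda Rc_0\varepsilon\le C\sqrt{c_0}\,\varepsilon,$$
which is false for small $c_0$. ∎

**Proof of Theorem 3.2.** We use random strata in the manner of Robins and Ritov (1997). Take $z,\lambda$ from Lemma B.1. Let $X$ be uniform on $[0,1]$, and let $Y(0)=z$. On an interval of length $\lambda/(1+\lambda)$, put $Y(1)=z$ and $p=1/2$. Split the rest into $N$ equal cells.

For $\tau\in\{0,\varepsilon\}$, give the cells independent signs $\sigma$ with mean $\tau$. On a cell of sign $\sigma$, let $Y(1)\sim P_\sigma$ and $p=1/\{2(1+\sigma\tau)\}$. All these laws have the same regression $s_1$, which we take as $\mu_1$. They satisfy Assumption 2.1 and $|p-1/2|\le\varepsilon$.

After averaging over its sign, the measure $\mathrm P(T=1,Y\in\cdot\mid X)$ on a cell is $(P_++P_-)/4$ for both values of $\tau$. The two mixture laws of the sample thus agree unless two observations share a cell. Their total variation distance is at most $n^2/N$.

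The Fréchet function of $Y(1)$ is $H_{\bar\sigma,\lambda}/(1+\lambda)$, where the average sign $\bar\sigma$ tends to $\tau$ as $N\to\infty$. Let $\mathcal A_\tau$ be the set of $c_0\varepsilon^2$-minimizers of $H_{\tau,\lambda}$. With probability tending to one, $\mathcal A_\tau$ contains all $c_0\varepsilon^2/2$-minimizers of $H_{\bar\sigma,\lambda}$, since $D$ is bounded on $B(z,R)$.

The two events $\{d(\hat\Theta_1,\mathcal A_\tau)<c_0\varepsilon/2\}$ are disjoint. One of them therefore has probability at most $1/2+n^2/N$ under its own mixture. Letting $N$ be large proves the claim with $c=c_0/\{2(1+\Lambda)\}$. ∎

**Proof of Corollaries 3.1 and 3.2.** Theorem 3.1 covers $k\ge r(\mathcal M)$. If $k<r(\mathcal M)$, choose $k+2$ points with affinely independent images under $\iota$. By invariance of domain, $S$ is not injective on the $(k+1)$-dimensional simplex of laws on these points. By (2.2), Theorem 3.2 applies.

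Under either hypothesis of Corollary 3.2, the conclusion of Theorem 3.2 fails for $S=\mathrm E_\oplus$. For the second hypothesis, this is because $\mathrm E_\oplus[\mu_1(X)]$ would be an exact estimator in the construction above. Comparing $P$ with the point mass at its mean now gives $\mathrm E_P\,\iota=\iota(\mathrm E_\oplus P)$. So $\iota(\mathcal M)$ is convex, and every vector of $V$ is a multiple of a difference of its points. By (2.1), $Q\ge0$. Being nondegenerate, $Q$ is positive definite. ∎

## Appendix C. Proofs for Section 4

By Corollary 3.1 and Appendix A, it remains to show that 2 implies 3.

### C.1. Conventions and cited results

Call a space *admissible* if it is an extendable Hadamard space of finite rank with more than one point. We identify it with its image in $V$.

For an admissible cone we put the tip at $0$. It is then invariant under positive scalars, its link is $\Sigma=\{Q=1\}$, and $\langle u,v\rangle=\cos\angle(u,v)$ on $\Sigma$. The link is CAT(1) (BH, II.3.14). We call its geodesics *arcs*. They can be prolonged as local geodesics, because chords can be prolonged, and local geodesics of length at most $\pi$ are minimizing. Nonzero vectors at angle $\pi$ are *opposite*. The link is a *join* if the cone is a product of two nontrivial cones.

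We use four published results.

* **(R1)** Let $\Sigma$ be a connected, finite-dimensional, geodesically complete CAT(1) space. If a nonempty proper closed subset contains all antipodes of its points, then $\Sigma$ is a join or a spherical building (Lytchak, 2005, Main Theorem). A building that is not a join has a thick irreducible structure (Kleiner and Leeb, 1997, Section 3.7).
* **(R2)** A closed connected Riemannian manifold with curvature at most $1$, whose injectivity radius and diameter equal $\pi$, is a unit sphere or a projective space. The simply connected case is due to Rovenskii and Toponogov; see Shankar et al. (2005). The remaining case is the Blaschke theorem for $\mathbb RP^m$; see McKay (2013).
* **(R3)** A locally compact extendable Hadamard space whose Tits boundary is a connected thick irreducible spherical building is a symmetric space or a Euclidean building (Leeb, 2000). In the second case, either one point lies in every apartment, or every point is within a fixed distance of a point with thick link (Kramer and Weiss, 2014, Section 4).
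* **(R4)** An extendable Hadamard space whose boundary, with the angular metric, is a join splits as a nontrivial product (BH, II.9.24).

### C.2. Local structure

Let $\Omega$ be admissible. Reshetnyak's quadruple inequality (see Sturm, 2003, Section 2) gives
$$\langle x-y,z-w\rangle\le d(x,y)\,d(z,w).$$
Since differences span $V$, the metric $d$ is bi-Lipschitz equivalent to a norm on $V$. So $\Omega$ is closed in $V$, and its closed balls are compact.

Let $\gamma$ be a unit-speed geodesic from $x$. By the first variation formula, $\langle\gamma(t)-x,z-x\rangle$ has right derivative $d(x,z)\cos\angle_x(\gamma,z)$ at $0$. Hence $\gamma'(0+)$ exists in $V$. For the geodesic from $x$ to $y$, put $\log_xy=d(x,y)\gamma'(0+)$. Then
$$\langle\log_xy,z-x\rangle=d(x,y)d(x,z)\cos\angle_x(y,z)=\langle\log_xy,\log_xz\rangle.\tag{C.1}$$
Thus $C_x=\log_x\Omega$ is the tangent cone at $x$. Write $\Sigma_x$ for its link and $V_x$ for its span.

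By (C.1), a vector in $V_x\cap V_x^\perp$ is orthogonal to $\Omega-x$, and hence is zero. So the orthogonal projection $P_x$ onto $V_x$ exists, and
$$\log_xy=P_x(y-x).\tag{C.2}$$

**Lemma C.1 (Analytic chart).** *For $p\in\Omega$, there is an analytic map $\phi$ from a neighborhood of $0$ in $V_p$ to $V_p^\perp$, with $\phi(v)=O(|v|^2)$, such that all $y\in\Omega$ near $p$ satisfy*
$$y=p+v+\phi(v),\qquad v=\log_py .$$

**Proof.** By (C.2), each polynomial $q_x(y)=Q((1-P_x)(y-x))$, $x\in\Omega$, vanishes on $\Omega$. Its differential at $p$ is
$$w\mapsto2\langle p-x-\log_xp,\,w\rangle.$$
Suppose that all these differentials annihilate some $w\in V_p^\perp$. For a unit-speed geodesic $\gamma$ from $p$, let $f(t)=\langle\gamma(t)-p,w\rangle$. Taking $x=\gamma(t)$ gives $f(t)=tf'(t-)$. As $f$ is Lipschitz, $f(t)/t$ is constant. Its value is $f'(0+)=0$. Thus $w\perp\Omega-p$, and $w=0$.

We can therefore choose $\dim V_p^\perp$ of the $q_x$ whose differentials are independent on $V_p^\perp$. By the implicit function theorem, their common zero set near $p$ is the graph of an analytic map $\phi$. Its derivative at $0$ vanishes on $C_p$ by the definition of $\log_p$, and hence on $V_p$. ∎

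The chart has the following consequences.

* **(a)** The map $\log_p$ is a homeomorphism from a small ball about $p$ onto a ball of $C_p$. Each geodesic from $p$ is analytic on some $[0,\epsilon]$.
* **(b)** The sets $\lambda(\Omega-p)$ converge to $C_p$ as $\lambda\to\infty$. So $C_p$ is admissible; its lines are obtained by the Arzelà–Ascoli theorem.
* **(c)** For $y$ near $p$ and $v=\log_py$, the injective linear map $1+D\phi(v)$ carries the tangent cone $(C_p)_v$ onto $C_y$.

Call $p$ *regular* if $C_p$ is a linear space, and *singular* otherwise. Near a regular point, $\Omega$ is an analytic Riemannian manifold, so the regular set is open.

For a closed cone $C$, let $L(C)=\{a:C+\mathbb Ra=C\}$. For $v\in C$, we have $L(C_v)\supset L(C)+\mathbb Rv$. By (c), a point that maximizes $\dim L(C_p)$ is regular. So regular points exist.

### C.3. Factors of tangent cones

**Lemma C.2.** *Let $C$ be an admissible cone and $L=L(C)$.*

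1. *The cone $C/L$ has a unique finest decomposition $G_1\oplus\dots\oplus G_k$ as a sum of cones with linearly independent spans.*
2. *If $u,u'$ are opposite and $u$ has zero component in $G_i$, then so does $u'$.*

We call the $G_i$ the *factors* of $C$. The *size* of a factor is the dimension of its span. These notions are linear, so they are preserved by the map in (c).

**Proof.** (1) Write $\bar C=C/L$. Let $\Pi$ be a linear projection of its span with $\bar C=\Pi\bar C+(1-\Pi)\bar C$, and let $\Pi'$ be another. Both lie in the Lie algebra of the closed group of linear automorphisms of $\bar C$. So does $N=(1-\Pi)\Pi'\Pi$, which is an eigencomponent of $\Pi'$ for $\operatorname{ad}\Pi$.

As $N^2=0$, the maps $1+tN$ preserve $\bar C$. For $g\in\Pi\bar C$ and $z\in(1-\Pi)\bar C$, this gives $z+tNg\in(1-\Pi)\bar C$ for all real $t$. Hence $Ng\in L(\bar C)=0$, and $N=0$. In the same way, $\Pi\Pi'(1-\Pi)=0$. So $\Pi$ and $\Pi'$ commute, and any two decompositions have a common refinement.

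(2) First note that if $a$ and $-a$ both lie in $C$, then $a\in L$. Indeed, for unit $a$, the two Busemann functions $\mp\langle\cdot,a\rangle$ of the line $\mathbb Ra$ sum to zero. So every point lies on a parallel line, and $C$ splits off $\mathbb Ra$ (BH, II.2.14). By nondegeneracy, a metric product of cones is an orthogonal direct sum in $V$.

Now lift $G_i$ to write $C=G\oplus C'$, with $L\subset C'$. Take $u,u'$ of unit length, with $u\in C'$ and $u'=g+z$. Then $C_u=G\oplus C'_u$, so $P_ug=g$. The geodesic from $u$ to $u'$ passes through $0$, so $\log_uu'=-2u$. By (C.2),
$$\log_uz=-2u-g\in G\oplus C'_u .$$
Thus $-g\in G$, and $g\in L\cap G=\{0\}$. ∎

**Lemma C.3 (Persistence).** *Let $U\subset\Omega$ be an open set containing a singular point. Let $\kappa$ be the largest size of a factor of $C_x$, $x\in U$, and let $A$ be the set of $x\in U$ where it is attained.*

1. *For $p\in U$ and $y$ near $p$, one has $y\in A$ if and only if $\log_py$ has zero component in some factor of $C_p$ of size $\kappa$.*
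2. *$A$ is closed in $U$. A geodesic in $U$ with a nontrivial subsegment in $A$ lies in $A$.*

**Proof.** Let $v=\log_py$ have components $v_i\in G_i$. Modulo $L(C_p)$, the cone $(C_p)_v$ is $\bigoplus_i(G_i)_{v_i}$. If $v_i=0$, then $G_i$ remains a factor. Otherwise $v_i\in L((G_i)_{v_i})$, so the resulting factors are strictly smaller than $G_i$. With (c), this proves (1), and closedness follows.

At an interior point $\gamma(t)$ of a geodesic, (1) shows that the points $\gamma(t+h)$, for small $h>0$, lie either all in $A$ or all outside it. The same holds for $\gamma(t-h)$. By Lemma C.2(2), the two alternatives agree. So the set of times near which $\gamma$ lies in $A$ is open and closed. ∎

The next splitting lemma is due to Lytchak (2005). We include a proof in our notation.

**Lemma C.4.** *Let $D$ be a closed convex subcone of an admissible cone $C$ that contains all vectors opposite to its members. Then $C=D\times N$ for a subcone $N$.*

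**Proof.** For unit vectors $a,z$ and any unit $a'$ opposite to $a$, the triangle inequality gives
$$\langle z,a\rangle+\langle z,a'\rangle\le0.\tag{C.3}$$
Equality holds for some $a'$, obtained by prolonging the arc from $a$ through $z$; if $z$ is opposite to $a$, take $a'=z$. Let $N=C\cap D^\perp$. It follows that $z\in N$ as soon as $\langle z,a\rangle\le0$ for all $a\in D$, and that $N$ contains the opposites of its members.

A unit vector $z\notin D\cup N$ has a nearest unit vector $a\in D$, at an angle $\theta\in(0,\pi/2)$. Prolong the arc $az$ to a point $b$ at angle $\pi/2$ from $a$. By first variation, it makes an angle of at least $\pi/2$ with every arc from $a$ in $D$. The CAT(1) law of cosines, with (C.3) for vectors opposite to $a$, gives $\langle b,\cdot\rangle\le0$ on $D$. So $b\in N$. Apart from the trivial cases $C=D$ and $C=N$, every unit vector thus lies on a quarter circle from $D$ to $N$.

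Describe two unit vectors $z,z_1$ by $(a,b,\theta)$ and $(a_1,b_1,\theta_1)$. For $w\in C$, the function $\langle\cdot,w\rangle$ is homogeneous, and it is concave because Busemann functions are convex. Using this twice gives
$$\langle z,z_1\rangle\ge\cos\theta\cos\theta_1\langle a,a_1\rangle+\sin\theta\sin\theta_1\langle b,b_1\rangle.\tag{C.4}$$
Choose opposites $a_1',b_1'$ with $\langle a,a_1'\rangle=-\langle a,a_1\rangle$ and $\langle b,b_1'\rangle=-\langle b,b_1\rangle$. The quarter circles through $a_1,b_1,a_1',b_1'$ form a closed local geodesic. So the point $z_1'$ described by $(a_1',b_1',\theta_1)$ is opposite to $z_1$. Applying (C.4) to $z_1'$, and then (C.3), shows that (C.4) is an equality. This is the product formula. ∎

### C.4. Cones with connected link

**Lemma C.5.** *Let $C$ be an admissible cone with connected link $\Sigma$.*

1. *$\Sigma$ has diameter $\pi$ in its length metric, and any two points lie on an isometrically embedded circle of length $2\pi$.*
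2. *If $\Sigma$ contains a singular point of $C$, then it has a nonempty proper closed subset that consists of singular points and contains the opposites of its members.*

**Proof.** Let $c$ be a unit-speed local geodesic in $\Sigma$. Then $\langle c(s),c(t)\rangle=\cos(t-s)$ for $|t-s|\le\pi$. Short arcs are normalized chords, so by (a), $c$ is analytic on $[0,\epsilon]$ and on $[\pi,\pi+\epsilon]$ for small $\epsilon$. The identity holds on half of the product of these intervals, and hence on all of it. Therefore
$$\angle(c(0),c(\pi+\epsilon))=\pi-\epsilon.\tag{C.5}$$
In particular, no arc minimizes beyond length $\pi$, and the diameter is $\pi$.

Let $x,y\in\Sigma$ be opposite. The union of the lines parallel to the line through $y,0,x$ is a closed convex cone $\mathbb R\times Z$ (BH, II.2.14). The rays of $Z$ correspond to the arcs from $x$ to $y$, so $Z\ne\{0\}$. As $\mathbb R\times Z$ is also a cone with tip $x$, the map $\log_x$ embeds it isometrically as a convex subcone $D_x\subset C_x$.

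Let $u$ be the initial direction of an arc from $x$ to $y$, and let $u'\in\Sigma_x$ be opposite to $u$. Follow that arc from $y$ to $x$, and continue for time $\epsilon$ in direction $u'$. By (C.5), the endpoint is at distance $\pi-\epsilon$ from $y$. So $u'$ also starts an arc from $x$ to $y$. These two arcs correspond to opposite rays of $Z$, and therefore form the unit circle of a flat plane. Any two points of $\Sigma$ lie on an arc of length $\pi$, so (1) follows.

We have also shown that $D_x$ contains the opposites of its members. Applying Lemma C.4 at $x$ and at $y$ gives
$$C_x\cong\mathbb R\times Z\times N_x,\qquad C_y\cong\mathbb R\times Z\times N_y.\tag{C.6}$$

For (2), take $A$ and $\kappa$ from Lemma C.3 with $U=C\setminus\{0\}$. The set $A$ is invariant under dilations. Its intersection with $\Sigma$ is nonempty and closed, and it is proper because regular points exist. Let $x\in A\cap\Sigma$, let $y\in\Sigma$ be opposite to $x$, and let $G$ be a factor of $C_x$ of size $\kappa$. By Lemma C.2(1), $G$ is a factor of $Z$ or of $N_x$.

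In the first case, (C.6) gives $y\in A$. In the second case, take the flat half-plane spanned by an arc from $x$ to $y$. Its ray from $x$ perpendicular to the boundary has a direction with zero component in $G$. By Lemma C.3, this ray lies in $A$. Its dilates fill an open quadrant of the half-plane. A segment from this quadrant to $y$ avoids $0$, so Lemma C.3 again gives $y\in A$. ∎

**Proposition C.1.** *The connected link of an admissible cone is a join, a finite thick irreducible spherical building, or a projective space. If all its points are regular, it is a unit sphere or a projective space.*

**Proof.** If all its points are regular, the link is a closed Riemannian manifold. It is CAT(1) and has diameter $\pi$, so (R2) applies. Spheres of positive dimension are joins. Otherwise Lemma C.5(2) and (R1) apply, since the link is a compact subset of a finite-dimensional space. A compact building has finitely many chambers, because their centers are uniformly separated. ∎

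A *tripod* is a union of three rays from one point, any two of which form a line.

**Corollary C.1.** *A point of an admissible space is singular if and only if it is the center of a tripod.*

**Proof.** Geodesics do not branch at regular points. For the converse, by extendability it suffices to find three pairwise opposite directions in each admissible cone that is not linear. We use induction on the rank.

A disconnected link other than a pair of points has three components, or has a component containing an opposite pair. Either case gives the three directions. If the link is a join, one of the two cones is not linear, and induction applies. In a thick building, take the poles of three half-apartments with a common boundary. In a projective space, take three pairwise orthogonal points. ∎

### C.5. From cones to general spaces

Let $\Omega$ be admissible, with $o=0$. If $y_j$ tends to a boundary point with Busemann function $b$, normalized by $b(o)=0$, then $\langle y_j,z\rangle/d(o,y_j)\to-b(z)$ for all $z\in\Omega$. So $y_j/d(o,y_j)$ converges in $V$ to a vector $\xi$ with $b=-\langle\cdot,\xi\rangle$.

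This identifies the boundary, in the cone topology, with a compact set $\Xi\subset V$. By BH, II.9.8, $\langle\xi,\xi'\rangle$ is the cosine of the angular distance. Thus the cone topology and the angular topology agree. The sets $\Omega/R$ converge, as $R\to\infty$, to the cone $C_\infty$ over $\Xi$, which is therefore admissible. For each $p$, initial directions of rays define a 1-Lipschitz surjection
$$\rho_p:\Xi\to\Sigma_p .$$

**Lemma C.6.** *$\Omega$ is a finite iterated one-point union of closed intervals and admissible subspaces whose links are all connected.*

**Proof.** By (a), the components of $\Omega\setminus\{p\}$ correspond to those of $\Sigma_p$. Let $K$ be the set of points whose link is disconnected and is not a pair of points. For $y\ne p$ near $p$, (c) gives $L(C_y)\ne0$, so $\Sigma_y$ is connected or is a pair of points. Hence $K$ is closed and discrete.

For $x\notin K$ and $p\in K$, the closure of the component of $\Omega\setminus\{p\}$ containing $x$ is convex. Call the intersection of these closures, over $p\in K$, the *block* of $x$. Near its points outside $K$, a block coincides with $\Omega$. Its link at a point $p\in K$ is one component of $\Sigma_p$.

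By (a) and (c), the points of a block with finite link form an open and closed subset of it. If this subset is nonempty, the block is an interval. Otherwise all its links are connected, and each direction has an opposite within the block. Such a block is extendable, and hence admissible. Call it *large*.

The incidence graph of the blocks and the points of $K$ is a tree. Rays whose tails are separated by a point have opposite endpoints in $\Xi$. By compactness, the number of pairwise opposite points in $\Xi$ is bounded. Each large block contains a ray, so there are finitely many large blocks. By extendability, each branch of the tree contains the tail of a ray, so the number of pairwise disjoint branches is bounded. The tree therefore has finite degrees and finitely many vertices of degree at least three. A point of $K$ of degree two lies in a large block. Thus $K$ is finite, and so is the number of blocks. ∎

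**Lemma C.7.** *If all links of $\Omega$ are connected, then $\Xi$ is connected.*

**Proof.** For $w\in\Sigma_p$, the set $H=\{u\in\Sigma_p:\angle(u,w)\ge\pi/2\}$ is connected. Indeed, by Lemma C.5(1), two of its points lie on a circle. The open ball of radius $\pi/2$ about $w$ is convex and contains no opposite pair, so it meets this circle in at most one arc.

Suppose that $\Xi$ is the disjoint union of nonempty compact sets $\Xi_1,\Xi_2$. Let $\Omega_i$ be the union of the rays from $o$ to $\Xi_i$. These closed sets cover $\Omega$. Their intersection is compact, since otherwise it would have a limit point in $\Xi_1\cap\Xi_2$.

Choose $p\in\Omega_1\cap\Omega_2$ farthest from $o$, and let $w$ point from $p$ to $o$. If $p=o$, take $H=\Sigma_p$. By (a), the points at a small distance $\epsilon$ from $p$ with directions in $H$ form a connected set. They are farther from $o$ than $p$, so they avoid $\Omega_1\cap\Omega_2$. Yet this set meets both $\Omega_1$ and $\Omega_2$, along the rays from $o$ through $p$. This is a contradiction. ∎

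**Lemma C.8.** *Suppose that all links of $\Omega$ are connected, and that $\Xi$ is a finite thick irreducible building or a projective space. Then $\Omega$ is isometric to $C_\infty$.*

**Proof.** It suffices to find $p$ such that $\rho_p$ is an isometry. Comparison angles between two rays from $p$ lie between their angle at $p$ and their angle at infinity, and are then constant.

We also note that if $p_j$ are singular, $R_j\to\infty$ and $p_j/R_j\to v$, then $v$ is singular in $C_\infty$. This follows from Corollary C.1, since a subsequence of the rescaled tripods converges.

*Buildings.* Apply (R3). The space $\Omega$ is not a symmetric space, since its boundary is not a sphere. If every point were within a fixed distance of a point with thick link, every point of $C_\infty$ would be singular, which is impossible. So some $p$ lies in all apartments. Any two boundary points lie in the boundary of one apartment, so $\rho_p$ is an isometry.

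*Projective spaces.* Let $N$ be the real dimension of $\Xi$, and let $\mathcal S$ be the singular set of $\Omega$. As $C_\infty$ is regular away from $0$, the set $\mathcal S$ is compact. It is nonempty, since a Hadamard manifold has a sphere as its boundary.

We claim that $\mathcal S$ is finite. Otherwise, let $p$ be an accumulation point of $\mathcal S$ farthest from $o$. By (c), $\Sigma_p$ contains a singular point of $C_p$. By Lemma C.5(2), it contains an opposite pair of singular directions. One of them makes an angle of at least $\pi/2$ with the direction to $o$; if $p=o$, take either. By (c), a short segment in this direction consists of singular points farther from $o$ than $p$. This is a contradiction.

For each $p\in\mathcal S$, (c) and Proposition C.1 now show that $\Sigma_p$ is a projective space. Rays from $p$ with the same initial direction can separate only at other singular points. So $\rho_p$ is a homeomorphism over the complement of a finite set, and $\dim\Sigma_p=N$.

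Suppose that $p,q\in\mathcal S$ are distinct. Let $\Xi_q$ be the set of endpoints of rays from $p$ through $q$, and define $\Xi_p$ symmetrically. Every point of $\Xi_p$ is joined to every point of $\Xi_q$ by a line, and so is opposite to it. The two sets thus lie in orthogonal projective subspaces of $\Xi$, whose real dimensions sum to less than $N$.

On the other hand, $\rho_q(\Xi_q)$ consists of all directions opposite to the direction from $q$ to $p$. This is a projective hyperplane of $\Sigma_q$, of real dimension at least $N/2$. As $\rho_q$ is Lipschitz, $\Xi_q$ has Hausdorff dimension at least $N/2$. The same holds for $\Xi_p$, a contradiction.

Hence $\mathcal S=\{p\}$, and $\rho_p$ is a homeomorphism. The projective spaces are distinguished by their cohomology, so $\Xi$ and $\Sigma_p$ are isometric. A 1-Lipschitz surjection of a compact metric space onto itself is an isometry. Thus $\rho_p$ is an isometry. ∎

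**Proof of Theorem 4.1.** A one-point space is a degenerate interval. For admissible spaces we use induction on the rank. By Lemma C.6, and since subspaces have no larger rank, we may assume that all links of $\Omega$ are connected. Then $\Xi$ is connected by Lemma C.7, and Proposition C.1 applies to $C_\infty$.

If $\Xi$ is a join, (R4) writes $\Omega$ as a product of two admissible spaces. Ranks add, so both have smaller rank, and induction applies. Otherwise Lemma C.8 shows that $\Omega$ is a building cone or a projective cone. ∎

**Proof of Corollary 4.1.** If geodesics do not branch, there are no singular points, by Corollary C.1. In the induction above, $K$ is then empty and the cones of Lemma C.8 cannot occur. Only products of lines remain. ∎

## References

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

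Ballmann, W. and Brin, M. (1999). Diameter rigidity of spherical polyhedra. *Duke Math. J.* 97.

Balov, N. (2008). On the stochastic rank of metric functions. arXiv:0810.5549.

Bhattacharjee, S., Li, B., Wu, X. and Xue, L. (2025). Doubly robust estimation of causal effects for random object outcomes with continuous treatments. arXiv:2506.22754.

Billera, L., Holmes, S. and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. *Adv. Appl. Math.* 27.

Bridson, M. and Haefliger, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer.

Kleiner, B. and Leeb, B. (1997). Rigidity of quasi-isometries for symmetric spaces and Euclidean buildings. *Publ. Math. IHÉS* 86.

Kramer, L. and Weiss, R. (2014). Coarse equivalences of Euclidean buildings. *Adv. Math.* 253.

Kroshnin, A., Ma, T. and Stepanov, E. (2025). On the signature of squared distance matrices of metric measure spaces. arXiv:2508.07340.

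Kurisu, D., Zhou, Y., Otsu, T. and Müller, H.-G. (2024). Geodesic causal inference. arXiv:2406.19604.

Leeb, B. (2000). A characterization of irreducible symmetric spaces and Euclidean buildings of higher rank by their asymptotic geometry. *Bonner Math. Schriften* 326.

Lytchak, A. (2005). Rigidity of spherical buildings and joins. *Geom. Funct. Anal.* 15.

McCormack, A. and Hoff, P. (2022). The Stein effect for Fréchet means. *Ann. Statist.* 50.

McKay, B. (2013). Summary of progress on the Blaschke conjecture. arXiv:1309.1326.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J., Rotnitzky, A. and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

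Seinsche, D. (1974). On a property of the class of $n$-colorable graphs. *J. Combin. Theory Ser. B* 16.

Shankar, K., Spatzier, R. and Wilking, B. (2005). Spherical rank rigidity and Blaschke manifolds. *Duke Math. J.* 128.

Song, Z. and Zhang, Z. (2026). Causal inference in metric spaces via distance profiles. arXiv:2610.33491.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.
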